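# Worst-Case Rates of Momentum with a Function-Value Test on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The NORT algorithm for low-rank tensor learning (Yao et al., 2022) keeps an extrapolation only if it does not raise the objective. Its proven rates are no better than those without momentum. We study how far they can be improved for a general smooth convex loss, with the regularizer switched off.

With adaptive momentum, the linear rate cannot be improved: under quadratic growth with condition number $Q$, reducing the error by a fixed factor can take $\Omega(Q)$ iterations. Without a growth condition, the error can stay above a positive constant forever in Hilbert space. With constant momentum $1-1/H$ and $\sqrt Q/2\le H\le Q^{3/4}$, the worst case under quadratic growth lies between $\Omega(Q^{3/4})$ and $O((Q\log Q)^{3/4})$. At Nesterov's momentum, the test therefore raises the exponent from $1/2$ to exactly $3/4$.

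## 1. Introduction

Momentum is a standard way to speed up proximal algorithms. On nonconvex problems it is often guarded by a test, which discards an extrapolated point if its objective value is worse. Yao et al. (2022) use such a rule in NORT, together with the adaptive momentum of Li et al. (2017). They prove rates under smoothness and the Kurdyka–Łojasiewicz (KL) condition. At the end of their Section 3.4, they note that these rates show no benefit from momentum, although their experiments do.

We ask whether a better analysis could show such a benefit. We consider smooth convex losses, where momentum without a test is known to help. The results are as follows.

1. With adaptive momentum, no dimension-free rate in terms of the initial distance to a minimizer exists (Theorem 1). Gradient descent has such a rate.
2. With adaptive momentum and quadratic growth, the linear dependence on the condition number is attained (Theorem 2).
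3. With a suitable constant momentum and quadratic growth, the exponent of the condition number is exactly $3/4$ (Theorems 3 and 4).

**Table 1.** Worst-case number of iterations to reduce the error by a sufficiently large fixed factor, on smooth convex losses with quadratic growth.

| method | lower bound | upper bound |
|---|---|---|
| no momentum | $\Omega(Q)$ | $O(Q)$ |
| Nesterov's constant momentum, no test | $\Omega(Q^{1/2})$ | $O(Q^{1/2})$ |
| adaptive momentum with test | $\Omega(Q)$, Theorem 2 | $O(Q)$ |
| Nesterov's constant momentum with test | $\Omega(Q^{3/4})$, Theorem 3 | $O((Q\log Q)^{3/4})$, Theorem 4 |

The hard instances are general smooth convex functions in high dimension. They limit what follows from smoothness and the KL condition. They do not rule out better rates for entrywise completion losses.

### Notation

Tensors are treated as vectors with the Euclidean norm $\|\cdot\|$. A function is $\rho$-smooth if its gradient is $\rho$-Lipschitz. The error is $r_t=f(x_t)-f^{\min}$. Positive constants $c$ and $C$ may change from line to line.

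## 2. Related Works

### 2.1 Adaptive Momentum

Li and Lin (2015) keep the accelerated convex rate by using two proximal steps per iteration. Li et al. (2017) analyze the cheaper test considered here and propose the adaptive rule. Their KL rates, like those of Yao et al. (2022), do not depend on the momentum.

For nonconvex losses with the Polyak–Łojasiewicz inequality, Yue et al. (2023) prove an oracle lower bound that is linear in the condition number. Convex losses have no such obstacle. There, constant momentum attains $O(\sqrt Q)$ under quadratic growth (Aujol et al., 2024).

### 2.2 Restart Rules

A rejection erases the velocity, so the test resembles the restarts of O'Donoghue and Candès (2015). Moursi et al. (2023) show that gradient restart preserves acceleration in one dimension. Hinder and Lubin (2020) give an example on which heuristic restarts perform poorly. Scagliotti and Colli Franzone (2020) study frictionless dynamics with restarts.

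The work closest to Theorems 1 and 2 is that of Bao et al. (2026). They construct strongly convex objectives on which gradient restart never fires, so that Nesterov's method runs unchanged. Our examples also avoid the test by turning continually, but the accepted momentum then destroys acceleration or convergence. We know of no earlier matching bounds like Theorems 3 and 4.

## 3. Main Results

### 3.1 Setting

With $D=1$ and $\lambda_1=0$, the proximal step of NORT is the identity. Algorithm 2 of Yao et al. (2022) then starts from $x_0=x_1=0$ and iterates

$$
\begin{aligned}
\bar x_t&=x_t+\gamma_t(x_t-x_{t-1}),\\
(v_t,\gamma_{t+1})&=\begin{cases}(\bar x_t,\ \min(\gamma_t/p,1))&\text{if } f(\bar x_t)\le f(x_t),\\ (x_t,\ p\gamma_t)&\text{otherwise,}\end{cases}\\
x_{t+1}&=v_t-\nabla f(v_t)/\tau .
\end{aligned}\tag{1}
$$

Here $f$ is $\rho$-smooth, $\tau>\rho$, and $p,\gamma_1\in(0,1]$. The momentum is adaptive if $p<1$ and constant if $p=1$. We call the $v_t$ *query points*.

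Let $\mathcal F(\rho,\mu)$ be the class of convex $\rho$-smooth functions on finite-dimensional spaces that have a minimizer and satisfy

$$f(x)-f^{\min}\ge\tfrac{\mu}{2}\operatorname{dist}(x,\arg\min f)^2 .$$

For convex functions, this is the KL condition with exponent $1/2$, up to constants (Bolte et al., 2017). Put $Q=\tau/\mu$. Convexity gives $\|\nabla f\|^2\ge\mu(f-f^{\min})/2$, so for all parameters

$$r_{t+1}\le\big(1-\tfrac1{4Q}\big)r_t.\tag{2}$$

### 3.2 With Adaptive Momentum

In the next two theorems, $p<1$ and $\gamma_1$ are fixed. The constants depend only on $p$, $\gamma_1$ and $\rho/\tau$.

**Theorem 1.** *There is a convex $\rho$-smooth function on $\ell^2$, with a minimizer $x^*\ne x_1$, on which (1) accepts every extrapolation and*

$$r_t\ge c\,\tau\|x_1-x^*\|^2\qquad\text{for all }t.$$

*For each $N$, the same holds for $t\le N$ with a coercive function in finite dimension.*

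**Theorem 2.** *For every sufficiently large $Q$, some $f\in\mathcal F(\rho,\mu)$ has $r_t\ge c\,r_1>0$ for all $t\le cQ$.*

*Proof (sketch; details are in Appendix A.2).* A short launch raises the momentum to one. The iterates then move at constant speed while turning into new directions. A turn by the angle $\omega$ lowers the loss by only about $\omega^2$, yet passes the test. Angles of order $1/t$ give Theorem 1, and constant angles of order $Q^{-1/2}$ give Theorem 2. ∎

### 3.3 With Constant Momentum

These examples use the absence of friction when $\gamma_t=1$. The natural repair is to take $p=1$ and $\gamma_1=1-1/H$. Nesterov's choice is $H=(\sqrt Q+1)/2$.

**Theorem 3.** *Let $p=1$ and $H\ge\sqrt Q/2$. For every sufficiently large $Q$, some $f\in\mathcal F(\rho,\mu)$ with a unique minimizer has $r_t\ge c\,r_1>0$ for all $t\le cQ^{3/4}$. The constants depend only on $\rho/\tau$.*

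*Proof (sketch; details are in Appendix A.3).* An oscillating coordinate triggers a rejection about every $T$ iterations, and each rejection costs it only a fraction $O(1/T)$ of its energy. When it has decayed, a collision excites a new oscillator. With condition number $O(T^4)$, this can be repeated for $\Omega(T^3)$ iterations. ∎

**Theorem 4.** *Let $p=1$, $Q\ge4$ and $\sqrt Q/2\le H<\infty$. For every $f\in\mathcal F(\rho,\mu)$ and $\varepsilon\in(0,1/2]$, we have $r_t\le\varepsilon r_1$ whenever*

$$t\ge C\big(H+(Q\log Q)^{3/4}\big)\log(1/\varepsilon),$$

*where $C$ is an absolute constant.*

*Proof (sketch; details are in Appendix A.4).* We maintain a nested family of weighted affine minorants, one for each future time. A rejection after $n\le H$ steps lowers a potential in proportion to $\nu n$, where $\nu$ is the current weight. A second potential shows that $\nu$ is rarely small. Essentially, the two give $\sum\nu n=O(Q)$ and $\sum n\nu^{-1/3}=O(Q^{2/3}\log Q)$, which together bound $\sum n$. ∎

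## 4. Conclusion

On general smooth convex losses, the adaptive rule gives no worst-case gain under quadratic growth, and it can stall without that condition. A constant momentum with $\sqrt Q/2\le H\le Q^{3/4}$ improves the exponent from $1$ to exactly $3/4$. We leave open the logarithmic factor in Theorem 4, the exact exponent for smaller $H$, and the case of entrywise completion losses.

## Appendix A. Proofs

Rescaling $f$ lets us take $\tau=1$, so $\rho<1$. Translating $f$ lets us choose any starting point. We use Moreau's classical fact that a convex $L$-smooth function equals $\min_y\{\chi(y)+\frac L2\|x-y\|^2\}$ for some closed convex $\chi$. We call it the $L$-envelope of $\chi$.

### A.1 Auxiliary Lemmas

**Lemma 5** (Taylor et al., 2017; Azagra and Mudarra, 2017). *Suppose a family of triples $(u_i,\xi_i,F_i)$, with $u_i,\xi_i$ in a Hilbert space, satisfies*

$$I(j,k):=F_j-F_k-\langle\xi_k,u_j-u_k\rangle\ge\|\xi_j-\xi_k\|^2/\rho\quad\text{for all }j,k.\tag{3}$$

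*Then some convex $(\rho/2)$-smooth $f$ has $f(u_i)=F_i$ and $\nabla f(u_i)=\xi_i$ for all $i$.*

**Lemma 6.** *Let $f$ be convex and $(\rho/2)$-smooth in finite dimension. Let $S$ be a nonempty closed convex set of minimizers, and let $\mu\le\rho/2$. Then there is $\tilde f\in\mathcal F(\rho,\mu)$ with $\arg\min\tilde f=S$ and minimum $f^{\min}$. It has the same value and gradient as $f$ wherever $f(x)-f^{\min}\ge2\mu\operatorname{dist}(x,S)^2$.*

*Proof.* Take $f^{\min}=0$, and write $f$ as the $\rho$-envelope of $\chi$. Let $\tilde f$ be the $\rho$-envelope of $\tilde\chi=\max(\chi,\mu\operatorname{dist}(\cdot,S)^2)$. It vanishes on $S$ and is at least $\frac\mu2\operatorname{dist}(\cdot,S)^2$.

For $x$ as stated, put $y=x-\nabla f(x)/\rho$. Then

$$\chi(y)=f(x)-\|\nabla f(x)\|^2/(2\rho)\ge f(x)/2\ge\mu\operatorname{dist}(y,S)^2,$$

because a gradient step does not increase the distance to a minimizer. Hence $\tilde\chi(y)=\chi(y)$ and $\nabla f(x)\in\partial\tilde\chi(y)$, which gives the claim. ∎

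### A.2 Theorems 1 and 2

**Part 1: the path.** Let $\omega_1\ge\omega_2\ge\dots>0$ be a finite or infinite sequence with

$$\omega_k\le\omega_{k+1}e^{2\omega_{k+1}},\qquad \textstyle\sum_k\omega_k^2\le\eta,$$

where the small constant $\eta$ is chosen last. Put $\theta_0=0$ and $\theta_k=\theta_{k-1}+\omega_k$. Then $\omega_j/\omega_k\le e^{2|\theta_j-\theta_k|}$.

The curve $d(\theta)=e^{-\theta^2/2}(\theta^m/\sqrt{m!})_{m\ge0}$ in $\ell^2$ satisfies $\langle d(\theta),d(\theta')\rangle=e^{-(\theta-\theta')^2/2}$. In particular, $\|d'\|=1$ and $\|d''\|=\sqrt3$. Re-index the path so that it starts at $x_0=0$, and define

$$d_k=d(\theta_k),\quad x_k=x_{k-1}+d_k,\quad u_k=x_{k-1}+d_{k-1},\quad \xi_k=d_{k-1}-d_k,$$

$$F_1=0,\qquad F_{k+1}=F_k-1.01\|\xi_k\|^2 .$$

Thus $x_k=u_k-\xi_k$, $\|\xi_k\|\le\omega_k$ and $-2\eta\le F_k\le0$.

Let $y_{jk}=\min(1,|\theta_j-\theta_k|)$. We claim, with absolute constants, that

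$$\|\xi_j-\xi_k\|\le C\omega_1y_{jk},\qquad I(j,k)\ge c\,y_{jk}^2.\tag{4}$$

The first bound holds because $-\xi_k/\omega_k$ is the mean of $d'$ on $[\theta_{k-1},\theta_k]$, and $|\omega_j-\omega_k|\le C\omega_1y_{jk}$.

For the second, fix $k$ and put

$$e_i=0.51\|\xi_{i-1}\|^2+0.5\|\xi_i\|^2,\qquad b_i=-\langle\xi_k,d_i\rangle=\int_{\theta_{k-1}}^{\theta_k}(\theta_i-\theta)e^{-(\theta_i-\theta)^2/2}\,d\theta .$$

Direct substitution gives

$$I(j,k)-\tfrac12\|\xi_j-\xi_k\|^2=\begin{cases}\sum_{i=k+1}^j(b_i-e_i)&j>k,\\ \sum_{i=j+1}^k(e_i-b_i)&j<k.\end{cases}$$

Choose a small absolute $y_0$. If $|\theta_i-\theta_k|\le y_0$, then $b_i$ is within 10% of $\omega_k^2(i-k+\frac12)$, and $e_i$ is within 10% of $\omega_k^2$. In this range, the $m$th term of either sum, counted from the end nearest $k$, is at least $m\omega_k^2/4$. Outside this range $b_i$ has the favorable sign, so the remaining terms sum to at least $-2\eta$. This proves (4). For small $\eta$, condition (3) follows for all pairs on the path.

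**Part 2: the launch.** Run (1) on the scalar function $\frac{\rho'}2\min(y,0)^2$ from a negative point. Every test passes, since the function is nonincreasing and the iterates increase. Choose $\rho'\le\rho/4$ so small that the momentum reaches one while the query points are still negative. The velocity then never decreases, so some query point is nonnegative.

Stop at the first such query point, and scale the run so that the incoming velocity is one. Embed the run along $d_0$ so that this query point is $u_1$. Then $y$ extends to an affine function with gradient $d_0$ and $y(u_1)\ge0$.

The earlier query points give finitely many *launch triples*. They do not depend on $\eta$, have nonzero gradients, and satisfy (3) among themselves. Against any triple $(u,0,0)$ with $y(u)\ge0$, they satisfy (3) in both orders with a fixed positive margin, because $\rho'\le\rho/4$.

We have $\langle d_0,u_k\rangle\ge1$, so $y(u_k)\ge0$. For a launch point $u$, the inequality $I(1,k)\ge0$ gives

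$$F_k+\langle\xi_k,u-u_k\rangle\le\omega_1\|u-u_1\|.$$

So each inequality between a launch triple and a path triple loses only $O(\sqrt\eta)$ of the margin, and holds for small $\eta$.

**Part 3: the minimizers.** For each $m$ with $\omega_m=\omega_1$, add the triple $(z_m,0,-\sigma/8)$, where

$$z_m=u_m-\sigma\xi_m/\omega_1^2+Md_0 .$$

Here $\sigma$ is a small absolute constant and $M$ is large. By (4),

$$-\tfrac\sigma8-F_k-\langle\xi_k,z_m-u_k\rangle\ge-\tfrac\sigma8+cy_{mk}^2+\sigma\big(\tfrac12-Cy_{mk}\big)-M\omega_1\ge\tfrac\sigma8-M\omega_1 .$$

For small $\eta$, this exceeds $\|\xi_k\|^2/\rho$, and so does $F_k+\sigma/8$. Thus (3) holds between $z_m$ and the path.

Next, $\langle d_0,u_m\rangle\ge c\min(m,1/\omega_1)$, while $|\langle d_0,\xi_m\rangle|/\omega_1^2\le\min(m,1/\omega_1)$. Hence $y(z_m)\ge M-1$. The launch gradients are negative multiples of $d_0$, so a large $M$ gives (3) between $z_m$ and the launch. The constants are chosen in the order $\sigma$, the launch, $M$, $\eta$.

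**Part 4: the run.** Let $f$ be given by Lemma 5. Each $z_m$ is a minimizer, so $f^{\min}=-\sigma/8$. All tests pass:

- A launch query point passes by convexity, since its gradient opposes the motion.
- For the last launch triple $(u,\xi,F)$, we have $f(x_0)\ge F-\|\xi\|^2>0=f(u_1)$.
- On the path, $f(x_k)\ge F_k-\|\xi_k\|^2>f(u_{k+1})$.

So (1) follows the launch and then the path. The error starts at most $C$ and stays at least $\sigma/16$.

For Theorem 1, take $\omega_k=1/(k+k_0)$ with $k_0$ large, and $x^*=z_1$. The initial distance is a constant. For the finite version, keep $N$ path triples and restrict to the span of the data. Then apply Lemma 6 with $S=\{z_1\}$ and a tiny $\mu$.

For Theorem 2, take $\omega_k=\omega$ for $k\le\eta/\omega^2$, and let $S$ be the convex hull of the $z_m$. All iterates and query points lie within $C/\omega$ of $S$. Lemma 6 applies with $\mu=c\omega^2$, and the path has at least $cQ$ steps. ∎

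### A.3 Theorem 3

An *epoch* is a sequence of steps that starts with no momentum term and ends at the next rejection. Write $\gamma=\gamma_1$. Within an epoch,

$$x_j=x_{j-1}+d_j,\qquad d_j=\gamma d_{j-1}-\xi_j,\qquad d_0=0,$$

where $\xi_j$ is the gradient at the $j$th query point. Let $a_0=0$ and $a_j=1+\gamma a_{j-1}$. Then

$$\tfrac12\min(j,H)\le a_j\le\min(j,H).\tag{5}$$

Let $T$ be a large even square with $T^2\le H$, and let $M$ be a large integer. Until Part 5, constants are absolute once $T$ is large in terms of $M$ and $\rho$.

We prescribe $T$ *cycles*. Each consists of one long epoch of $T^{3/2}+5T/4$ steps, followed by $m_*=\lfloor T/M^2\rfloor$ short epochs of $n=T-M\sqrt T$ steps. We first build a function $f_0$ and run it with these prescribed rejections. We then add terms that make the test produce them.

**Part 1: ramps.** Prescribe nonnegative, nonincreasing *pushes* (negative derivatives) for one coordinate. Allow a change only between steps $j$ and $j+1$ of the same epoch, with $j\ge T/2$. The query points are nondecreasing. When a push $\alpha$ changes, consecutive query points are at least $\gamma a_j\alpha$ apart.

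Interpolating the derivative linearly therefore realizes the pushes by a convex $O(1/T)$-smooth function, which we call a *ramp*. Every ramp below ends in a flat part, on which we set it to zero.

The function $f_0$ has a coordinate $z$ with a constant push $Z$. For each cycle it has three further coordinates $(y,o,u)$, described next.

**Part 2: the collision.** Let

$$W(Y,O)=\tfrac{\pi^2}{2}O^2+\tfrac k2(Y-O/2)_+^2 .$$

Solve $(Y,O)''=-\nabla W$ from position $(-1,0)$ with velocity $(1,0)$. Contact begins at time $1$. As $k\to\infty$, it lasts $O(k^{-1/2})$ and reflects the velocity to $(-3/5,4/5)$. At time $1+s$, for $0<s\le 1/4$, the limiting solution is $(-3s/5,\ 4\sin(\pi s)/(5\pi))$. We can thus fix $k$ so that:

- $O'>0$ on $[9/8,5/4]$, and $|O|<O(5/4)$ on $[0,9/8]$;
- $Y>-1/2$ on $[1,5/4]$, and $Y(5/4)+O(5/4)/2<0$.

Add $T^2W(y/T^2,o/T^2)$ to $f_0$, and start at $o=0$. Give $y$ a ramp with push $T/a_{T^{3/2}}\le2T^{-1/2}$. This push acts from the start of the run through step $T^{3/2}$ of this cycle's long epoch, and is zero afterwards. Choose the initial $y$ so that $y=-T^2$ after that step. Its velocity is then $T$.

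After rescaling, the next $5T/4$ steps are a consistent discretization of the differential equation above, with step $1/T$. Since $\nabla W$ is Lipschitz and $1-\gamma\le T^{-2}$, the rescaled positions and velocities have error $O(1/T)$.

At the end of the long epoch, $o$ therefore has a value $A\asymp T^2$ and velocity at least $cT$. All earlier iterates have $|o|\le A$. The coordinate $y$ ends in the flat part of its ramp, below $-A/2-cT^2$. It stays there, out of contact, as long as $|o|\le A+C$.

**Part 3: the short epochs.** Out of contact, $o$ moves in the quadratic $\pi^2o^2/(2T^2)$. After $j$ steps of an epoch, it has been multiplied by a number $c_j$. The energy inequality (7) below, applied to this quadratic, gives $|c_j|\le1$. For $j\le T$, the same discretization estimate gives

$$c_j=\cos\tfrac{\pi j}{T}+O(T^{-1}),\qquad c_j-c_{j-1}=-\tfrac\pi T\sin\tfrac{\pi j}T+O(T^{-2}).$$

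The sequence $c_j$ decreases for $j\le n$. This follows from the second estimate when $j\ge C$, and from positivity of the query points when $j<C$. Summing that estimate also gives $1-c_j\ge(cj^2-C)/T^2$ for $j\le n$.

Put $q=-c_n=1-(\pi^2M^2/2+O(1))/T$ and $A_m=Aq^m$. For large $M$, we have $e^{-6}\le q^{m_*}\le e^{-4}$. The $m$th short epoch ends with $|o|=A_m$ and outward velocity at least $cM\sqrt T$.

Define $\alpha_1$ by $\alpha_1\sum_{j\le n}a_j=A(1-q)$, so that $\alpha_1=O(M^2/T)$. Let $\alpha_m=\alpha_1q^{m-1}$ for $m\le m_*$, and $\alpha_{m_*+1}=0$. Give $u$ a ramp whose push is $\alpha_1$ from the start of the run. The push changes to $\alpha_{m+1}$ at the last step of this cycle's $m$th short epoch.

Choose the initial $u$ so that $u=0$ at the end of this cycle's long epoch. At the end of the $m$th short epoch, $u\in[A-A_m-\alpha_1,\ A-A_m]$.

We claim that all iterates and query points satisfy

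$$|o|+u\le A+C_0 .\tag{6}$$

A query point differs from the next iterate by $O(1)$ in these coordinates, so it suffices to consider iterates.

- Before the short epochs, $u\le0$ and $|o|\le A$.
- In the $m$th short epoch with $c_j<0$, we have $|o|\le A_m$ and $u\le A-A_m$.
- In that epoch with $c_j\ge0$, we have $|o|\le A_{m-1}-cj^2+C$ and $u\le A-A_{m-1}+\alpha_1j^2$.
- After the cycle, $u$ is constant and $|o|\le A_{m_*}$.

This proves (6).

**Part 4: the test.** Define

$$f=f_0+\frac\rho{16}\sum_{\text{cycles}}\ \sum_{\pm}(\pm o+u-A-C_0)_+^2 .$$

This function is convex and $(\rho/2)$-smooth. By (6), the new terms and their gradients vanish at all iterates and query points.

Each later cycle shrinks an old oscillator by a factor of at least $e^4$. The squared pushes of all $y$ and $u$ coordinates sum to $O(1)$. So at iterates and query points, the gradient without its $z$ component has norm at most an absolute constant $C_1\ge1$. Set $Z=2C_1$.

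If the epoch continues after step $j$, then $\bar x=x_j+\gamma d_j$ is a query point, and

$$f(\bar x)-f(x_j)\le\gamma\langle\nabla f(\bar x),d_j\rangle\le\gamma a_j(C_1^2-Z^2)<0.$$

If the epoch ends after step $j$, convexity gives $f_0(\bar x)-f_0(x_j)\ge-Cj$. The extrapolation violates (6) by at least $cT$ after a long epoch, and by at least $cM\sqrt T$ after a short one. The new terms contribute at least $c\rho T^2$ and $c\rho M^2T$, respectively. For $M$ large in terms of $\rho$, both extrapolations are rejected. Thus (1) follows the prescribed run.

**Part 5: counting.** Constants may now depend on $\rho$. The run has at least $cT^3$ steps. An epoch of $j$ steps moves at most $Cj^2$, so the whole run has length $O(T^4)$.

Continue the ramp of $z$ for a distance $T^4$ beyond the last extrapolated point, and then flatten it over a distance $T$. Obtain $x^*$ from the final iterate by setting every $o$ to zero and moving $z$ to the start of the flat part. Every term of $f$ vanishes at $x^*$, so $f^{\min}=0$.

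All iterates and extrapolated points have $f\ge T^4$ and lie within $CT^4$ of $x^*$. Also, $r_1\le CT^4$. Lemma 6 therefore applies with $S=\{x^*\}$ whenever $Q\ge C_2T^4$, for a constant $C_2\ge4$. Take $T$ to be the largest even square satisfying this. Then $T^2\le H$ and $T^3\ge cQ^{3/4}$. ∎

### A.4 Theorem 4

By (2), we may assume that $Q$ is large. Take $f^{\min}=0$, and write $f$ as the $1$-envelope of $\psi$. The function $\psi$ is finite because $\rho<1$. It satisfies $\psi\ge f$ and vanishes on $\arg\min f$. If $\xi=\nabla f(v)$ and $x=v-\xi$, then

$$\xi\in\partial\psi(x),\qquad\psi(x)=f(v)-\tfrac12\|\xi\|^2,\qquad\psi(x)\le f(x)+\tfrac12\|\xi\|^2 .$$

The test gives $\psi(x_{t+1})\le f(x_t)\le\psi(x_t)$.

Let $d_t=x_t-x_{t-1}$, and let $\beta_t\in\{0,\gamma\}$ be the momentum actually used at $x_t$. Put $\mathcal E_t=\psi(x_t)+\frac12\|\beta_td_t\|^2$. The subgradient inequality at $x_t$ gives

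$$\psi(x_t)+\tfrac12\|d_t\|^2\le\mathcal E_{t-1}.\tag{7}$$

So $\mathcal E_t$ is nonincreasing, with $r_t\le\mathcal E_t$ and $\mathcal E_2\le r_1$.

#### A.4.1 Auxiliary Lemmas

**Lemma 7.** *(i) Any $CH$ consecutive steps within an epoch multiply $\mathcal E$ by at most $0.9$. (ii) If a complete epoch of $n$ steps starts at $x_0$ and lowers $\psi$ by $\Delta\le\psi(x_0)/10$, then $n\min(n,H)\le64Q\Delta/\psi(x_0)$.*

*Proof.* Number $n$ consecutive steps within an epoch as $1,\dots,n$, and put $\Delta=\mathcal E_0-\psi(x_n)$. By (7) and $1-\gamma^2\ge1/H$, we have $\sum\|d_j\|^2\le2H\Delta$. Hence $W:=\sum\|d_j\|\le\sqrt{2nH\Delta}$.

Let $x^*$ be the minimizer nearest to $x_0$, so that $R:=\|x_0-x^*\|\le\sqrt{2Q\psi(x_0)}$. With $s_j=\langle d_j,x_j-x^*\rangle$, convexity gives

$$\psi(x_j)\le\beta_{j-1}\big(s_{j-1}+\langle d_{j-1},d_j\rangle\big)-s_j .$$

Moreover, $-\sum_{j=1}^{n-1}s_j\le\frac12(R^2-\|x_{n-1}-x^*\|^2)\le RW$. Summing over $j$ yields

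$$\sum\psi(x_j)\le R\|\beta_0d_0\|+\|d_n\|(R+W)+\frac{RW}H+\tfrac12\|\beta_0d_0\|^2+\sum\|d_j\|^2 .$$

For (i), use $\Delta\le\mathcal E_0$ and $Q\le4H^2$ to obtain $n\mathcal E_n\le C(H+\sqrt{nH})\mathcal E_0$.

For (ii), we have $\beta_0d_0=0$. Monotonicity of $\psi(x_j)$ gives $\|d_j\|^2\le2\Delta$. Thus

$$n\psi(x_n)\le R\sqrt{2\Delta}\,\big(1+\sqrt{n/H}\big)+4n\Delta .$$

Since $\psi(x_n)-4\Delta\ge\psi(x_0)/2$, squaring gives the claim. ∎

Part (i) does not use the test, so it also gives the upper bound in the second row of Table 1.

We next average tangent planes as in Nesterov's estimate sequences, but keep a nested family of averages.

A *gap function* of weight $\nu\ge0$ and slope $g$ is $E=\nu(\psi-A)$, where $A\le\psi$ is affine with gradient $g$. Nonnegative combinations of gap functions are gap functions, and both $\nu$ and $\nu g$ combine linearly.

A *schedule* consists of a clock $s$, a window length $\ell>0$, and a piecewise constant family $(E_u)_{u>s}$ of gap functions. We require that:

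- $\nu_u$ and $E_u(x)$ are nonincreasing in $u$ for every $x$, and vanish for large $u$;
- on the window $(s,s+\ell]$, the family equals one gap function $E$, with weight $\nu>0$ and slope $g$.

The *mass* is $m=\nu\ell$. Set $\delta=1/\log Q$ and $b=(1-\delta)/3$. At the current iterate $x$, define

$$P=E(x)+\frac12\int_s^\infty\nu_u\|g_u\|^2du,\qquad \mathcal C=\int_s^U\Big(\int_s^u\nu_{u'}\,du'\Big)^{-b}du,$$

where $U$ lies beyond every window used. Two operations preserve schedules and their total weight $\int\nu_u\,du$.

*Advance* by $a<\ell$, using a gap function $D$ of weight one and slope $\xi$. Replace $(s,\ell)$ by $(s+a,\ell-a)$, and add $\frac{\nu a}{\ell-a}D$ to $E$. The mass is unchanged, and $g$ becomes $g+\frac a\ell(\xi-g)$. The potential $P$ changes by

$$\nu a\Big[\frac{D(x)}{\ell-a}+\langle\xi-g,g\rangle+\frac a{2\ell}\|\xi-g\|^2\Big].\tag{8}$$

*Resize* to $\ell'$ by replacing the family on $(s,s+\ell']$ with its average. Shrinking changes neither $P$ nor $\mathcal C$. Enlarging does not increase $E(x)$. If it produces mass $m'$ and slope $g'$, the variance decomposition shows that $P$ falls by at least

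$$\frac{\|g'-g\|^2}{2(1/m-1/m')}.\tag{9}$$

If $m'=m$, then $g'=g$ and we read (9) as zero.

Consider an advance by $a\ge0$, possibly followed by an enlargement. Let $\nu$ be the weight before both, and let $\ell'$ and $m'$ be the final window and mass. Put $G=\ell'-m'/\nu$, so that $G\ge-a$. Then

$$\mathcal C\text{ falls by at least }(m')^{-b}\Big(a-\frac{b}{1-b}G\Big).\tag{10}$$

Indeed, on $[s,s+a+\ell']$ the old inner integral is at most $\min(\nu(u-s),m')$. This interval contributed at least $(m')^{-b}\big(\frac{m'/\nu}{1-b}+a+G\big)$ to $\mathcal C$. It now contributes $(m')^{-b}\ell'/(1-b)$, and nothing changes beyond it.

Put $J=\lceil2/\delta\rceil$ and $\ell_0=1000J^3$. For large $Q$, we have $J\le H$. So (5) gives $a_j\ge1/\delta$ for $j\ge J$.

**Lemma 8.** *Suppose $\ell\ge\ell_0$ at the start of a complete epoch of $n$ steps. The schedule can be updated so that $\ell\ge\ell_0$ at its end, the clock advances by at most $2n\min(n,H)$, and neither $P$ nor $\mathcal C$ increases over the epoch.*

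*If $n\le H$, there is also a gap function $E$, of weight $\nu$ and slope $g$, such that:*

- *$E(x_n)$ is at most the initial value of $P$;*
- *$P$ falls by at least $c\nu n\|g\|^2$;*
- *$\mathcal C$ falls by at least $c\delta n\nu^{-b}$.*

*Proof.* **Part 1: the updates.** Let $\Lambda=1000\max(n,J)^3$. First shrink the window to $\Lambda$ if it is longer. Let $\nu_j,\ell_j,m_j,g_j$ be the values before step $j$. At step $j$, move to $x_j$ and advance by $a_j$, using the tangent of $\psi$ at $x_j$ with slope $\xi_j$.

If $J\le j<n$, then enlarge the window until

$$G_j:=\ell_{j+1}-m_{j+1}/\nu_j$$

reaches $2a_j+1$ or the window reaches $\Lambda$. Once it reaches $\Lambda$ in this way, make no further enlargements during the steps of this epoch.

In all cases $-a_j\le G_j\le2a_j+1$. An enlargement that stops at $G_j=2a_j+1$ gives $\ell_{j+1}\ge\ell_j+a_{j+1}^2-a_j^2$. The steps before the first enlargement shorten the window by at most $J^2$. Those after reaching $\Lambda$ shorten it by at most $n^2$. Consequently,

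$$\ell_j\ge a_j^2+\ell_0/2\qquad(1\le j\le n).\tag{11}$$

**Part 2: the change in $P$ during the steps.** Put

$$h_j=\xi_j-g_j,\qquad \theta_j=a_j^2/\ell_j,\qquad K_j=\nu_j/(1-\theta_j).$$

Let $w_j=d_j+a_jg_{j+1}$, so $w_0=0$. Before any enlargement at step $j$, this vector equals

$$\hat w_j=\gamma w_{j-1}-(1-\theta_j)h_j .$$

The move raises $E(x)$ by at most $\nu_j\langle h_j,d_j\rangle$. By (8), the move and the advance together change $P$ by at most

$$\nu_j\langle h_j,\gamma w_{j-1}-h_j\rangle+\tfrac12\nu_j\theta_j\|h_j\|^2=\tfrac12K_j\big(\gamma^2\|w_{j-1}\|^2-\|\hat w_j\|^2\big)-\tfrac12\nu_j\|h_j\|^2 .$$

By (9) and Cauchy–Schwarz, the enlargement lets us replace $K_j\|\hat w_j\|^2$ by $\tilde K_j\|w_j\|^2$, where

$$\frac1{\tilde K_j}=\frac1{K_j}+a_j^2\Big(\frac1{m_j}-\frac1{m_{j+1}}\Big)=\frac1{\nu_j}-\frac{a_j^2}{m_{j+1}} .$$

Summing over $j$, the total change in $P$ is at most $-\frac12\mathcal D+\frac12\sum_{j<n}(K_{j+1}-\tilde K_j)\|w_j\|^2$, where

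$$\mathcal D=\sum_{j\le n}\nu_j\|h_j\|^2+(1-\gamma^2)\sum_{j<n}K_{j+1}\|w_j\|^2+K_n\|w_n\|^2 .$$

We have

$$\frac1{\tilde K_j}-\frac1{K_{j+1}}=\frac{a_{j+1}^2-a_j^2-G_j}{m_{j+1}} .$$

So the $j$th error term is nonpositive when $G_j=2a_j+1$. Otherwise $K_{j+1}\le2\nu_{j+1}$, and the term is at most $8\nu_{j+1}a_j\|w_j\|^2/\ell_{j+1}$. This can happen only in two blocks of indices. In each block the weights increase, by a total factor of at most two.

- *The block $j<\min(J,n)$.* Here $\|w_j\|^2\le J\sum_{i\le j}\|h_i\|^2$ and $\ell_{j+1}\ge\ell_0/2$. These errors total at most $(32J^3/\ell_0)\mathcal D$.
- *The block from the step that reaches $\Lambda$ onward.* Here $\ell_{j+1}\ge\Lambda/2$. Since no later enlargement occurs, $\|w_j\|\le\|w_n\|+\sum_{i=j}^{n-1}\big((1-\gamma)\|w_i\|+\|h_{i+1}\|\big)$. By Cauchy–Schwarz, these errors total at most $(64n^3/\Lambda)\mathcal D$.

Therefore the $n$ steps lower $P$ by at least

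$$\tfrac14\mathcal D\ge\tfrac14\nu_n\big(\|w_n\|^2+\|h_n\|^2\big).\tag{12}$$

Let $E,\nu,g,\ell,m$ denote the values at this point. Then $E(x_n)$ is at most the initial value of $P$.

**Part 3: the rejection.** Write $a=a_n$ and $\bar x=x_n+\gamma d_n$. Put $\hat\xi=\nabla f(\bar x)$ and $\zeta=\langle\hat\xi,d_n\rangle$. Since $f(\bar x)>f(x_n)$, convexity gives $\zeta>0$.

Let $D$ be the gap function of the tangent of $\psi$ at $\bar x-\hat\xi$, which has slope $\hat\xi$. The rejection also gives

$$D(x_n)+\tfrac12\|\hat\xi\|^2=\psi(x_n)-f(\bar x)+\gamma\zeta\le\zeta+\tfrac12\|\xi_n\|^2 .$$

As $D\ge0$, it follows that

$$a\langle g,\hat\xi\rangle=\langle w_n,\hat\xi\rangle-\zeta\le2\|w_n\|^2+\tfrac18\|\xi_n\|^2-\tfrac34\zeta .$$

Now advance by $a'=a/64$ using $D$. By (11), we have $\ell-a'\ge16a$, $a'/\ell\le1/(32a)$ and $\nu\le2\nu_n$. Also $\|\xi_n-g\|\le\|h_n\|$. The bracket in (8) is therefore at most

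$$-\tfrac{31}{32}\|g\|^2+\frac{2\|w_n\|^2+\frac5{32}\|\xi_n\|^2}{a}\le-\tfrac12\|g\|^2+\frac2a\big(\|w_n\|^2+\|h_n\|^2\big).$$

Together with (12), this shows that $P$ falls by at least $\nu a\|g\|^2/128$. If $n\le H$, then $a\ge n/2$. Finally, enlarge the window to $\ell_0$ if it is shorter, which does not increase $P$.

**Part 4: the change in $\mathcal C$.** During the steps, the masses are nondecreasing and at most $m\le\nu\Lambda$. We apply (10) to each update.

- An advance without enlargement lowers $\mathcal C$ by at least $m^{-b}$ times its length.
- A step with enlargement lowers it by at least $m^{-b}(\delta a_j-b)/(1-b)\ge m^{-b}\delta a_j/2$.
- The final enlargement raises it by at most $m^{-b}/2$ times the length restored.

Only advances without enlargement shorten the window. The final enlargement therefore uses at most half of their gain, and $\mathcal C$ does not increase.

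Suppose $n\le H$, so that $a_j\ge j/2$. The net gain is at least $cn^2m^{-b}$ if $n\le J$, and at least $c\delta n^2m^{-b}$ otherwise. Since $m^b\le10\nu^b\max(n,J)$, both are at least $c\delta n\nu^{-b}$. ∎

#### A.4.2 Proof of Theorem 4

Start at any iterate, with $\mathcal E=e>0$, and consider the stretch during which $\mathcal E>0.9e$. By Lemma 7(i), the partial epochs at its two ends take $O(H)$ steps. By Lemma 7(ii), its complete epochs have lengths $n_k$ with

$$\sum_k n_k\min(n_k,H)\le8Q .$$

Those with $n_k>H$ thus take at most $8Q/H=O(H)$ steps.

At the start of the first complete epoch, take $s=0$ and $\ell=L:=16Q\ge\ell_0$. Let $E_u=\psi$ on $(0,L]$, with weight one and slope zero, and let $E_u=0$ afterwards. Apply Lemma 8 to each complete epoch.

The potential $P$ starts at most $e$ and stays nonnegative. The clock stays at most $L$, and the total weight stays equal to $L$. So $\mathcal C$ falls by at most $L^{1-b}/(1-b)=O(Q^{2/3})$. Summing over the epochs with $n_k\le H$ gives

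$$\sum\nu_kn_k\|g_k\|^2\le Ce,\qquad\sum n_k\nu_k^{-b}\le CQ^{2/3}\log Q .$$

At the end of such an epoch, the affine minorant is at least $0.9e-e/\nu_k$. It is at most zero at the nearest minimizer, which lies within distance $\sqrt{2Qe}$. Hence $\nu_k\ge2$ implies $\|g_k\|^2\ge0.08e/Q$.

For any $V\ge2$, split the epochs according to whether $\nu_k\ge V$. This gives

$$\sum n_k\le\frac{CQ}V+CV^{1/3}Q^{2/3}\log Q .$$

With $V=Q^{1/4}(\log Q)^{-3/4}$, the right side is $O((Q\log Q)^{3/4})$. Thus $\mathcal E$ is multiplied by at most $0.9$ in every $O(H+(Q\log Q)^{3/4})$ iterations. Since $r_t\le\mathcal E_t$ and $\mathcal E_2\le r_1$, the theorem follows. ∎
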